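# Minimax Optimal K-Sample Tests via Dependence Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Panda et al. showed that K distributions coincide exactly when an observation is independent of its group label, so that a universally consistent dependence measure gives a universally consistent K-sample test. We determine how much of this dependence can be detected. Dependence is measured by a Wasserstein cost, and the only distributional assumption is a polynomial tail bound. For every number of groups, every list of group sizes and every choice of label probabilities, we give the minimax separation in closed form and attain it by a permutation test built from Hilbert–Schmidt dependence measures. The bounds match up to constants, except at critical exponents, where they match up to a squared logarithm. They yield a necessary and sufficient condition on the design for uniform consistency. We also give a design that meets this condition but on which distance covariance with one-hot labels is inconsistent.

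## 1. Introduction

Suppose that $K\ge2$ independent samples are observed in $\mathbb R^p$. The $k$th consists of $n_k\ge1$ i.i.d. draws from $F_k$, and $n=\sum_k n_k$. The hypotheses of interest are

$$H_0: F_1=\cdots=F_K,\qquad H_A: F_k\ne F_l\ \text{ for some } k,l.$$

Draw a label $V$ with $P(V=k)=\pi_k>0$, and then draw $U$ from $F_V$. The main theorem of Panda et al. [1] says that $H_0$ holds if and only if $U$ and $V$ are independent, whatever $\pi$ is. Distance covariance (Dcov) [2], the Hilbert–Schmidt independence criterion (Hsic) [3] and other measures that characterize independence therefore give universally consistent K-sample tests. For equal group sizes, Dcov reduces to Disco [4]. This conclusion concerns a fixed list of distributions. It does not say how much dependence a given design can detect, or what happens when $K$ grows.

Quantitative results are known in several settings. Zhan and Hart [5] test many univariate densities from small samples. Kim [6] gives a kernel test that is optimal against sparse alternatives, and de la Concha [7] treats many parallel two-sample problems of unequal sizes. Both measure separation by maximum mean discrepancy. On finite alphabets, Cai, Ke and Turner [8] find an $\ell_2$ detection boundary. Diakonikolas and Kane [9] find the total variation sample complexity for two unequal samples, and for collections with randomly sampled labels in the worst case over label probabilities.

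Wasserstein separation allows continuous data without any smoothness assumption. Following Do Ba et al. [10], Lee, Kim and Park [11] obtained the two-sample rate on a cube up to constants, for comparable sample sizes. On unbounded domains they obtain it up to logarithms under exponential tails.

This paper determines the rate for all $K$, all $(n_k)$ and all $\pi$, on $\mathbb R^p$ under polynomial tails. The constants do not depend on the design, so groups of one or two observations may sit beside arbitrarily large ones. Theorem 1 gives a permutation test of dependence between $U$ and $V$, and Theorem 2 gives the lower bound. Corollary 1 characterizes the designs on which uniform consistency is possible. Theorem 3 shows that the one-hot Dcov and Hsic tests of [1] fail on one of them. Proofs are in the appendix.

## 2. Method and Theory

We begin with the dependence measures that we need, then define the separation and the rate. The test and its guarantees follow. Throughout, fix a cost exponent $\gamma>0$ and a tail exponent $t>\gamma$, and let

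$$\mathcal F=\{F:\ F(\|x\|\ge r)\le r^{-t}\text{ for all }r>0\}.$$

This class contains every distribution whose $t$th moment is at most one. A *design* is a choice of $K$, $(n_k)$ and $(\pi_k)$.

### 2.1 Review of Dependence Measures

For a positive semidefinite kernel $h$, write $\|F-G\|_h^2=\iint h\,d(F-G)\,d(F-G)$. For a nonzero vector $\lambda\in[0,\infty)^K$, put

$$\Lambda(\lambda)=\operatorname{diag}(\lambda)-\frac{\lambda\lambda^{T}}{\sum_k\lambda_k},\qquad G_\lambda=\frac{\sum_k\lambda_kF_k}{\sum_k\lambda_k},$$

and set $\Lambda(0)=0$. The matrix $\Lambda=\Lambda(\lambda)$ has zero row sums, and $0\preceq\Lambda\preceq\operatorname{diag}(\lambda)$ by Cauchy–Schwarz. The Hsic of $(U,V)$ with data kernel $h$ and label kernel $\Lambda_{kl}/(\pi_k\pi_l)$ equals

$$\sum_{k,l}\Lambda_{kl}\iint h\,dF_k\,dF_l=\sum_k\lambda_k\|F_k-G_\lambda\|_h^2. \tag{1}$$

Our statistic sums measures of this form over spatial scales. Let $B_0=(-1,1]^p$, and let $B_i=(-2^i,2^i]^p\setminus(-2^{i-1},2^{i-1}]^p$ for $i\ge1$. A *scale* is a pair $e=(i,j)$ of nonnegative integers. Cut $(-2^i,2^i]^p$ into $2^{jp}$ congruent half-open cubes, and let $\mathcal P_e$ consist of their intersections with the shell $B_i$. Put

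$$a_e=2^{-it},\qquad m_e=2^{jp},\qquad x_e=2^{(i-j)\gamma}a_e.$$

Every $F\in\mathcal F$ satisfies $F(B_i)\le2^ta_e$.

Let $W(F,G)=\inf E\|X-Y\|^\gamma$, where the infimum is over couplings of $F$ and $G$. Fournier and Guillin [12, Lemmas 5 and 6], building on [13], proved that for all $\gamma>0$ and all distributions on $\mathbb R^p$,

$$W(F,G)\le C_{p,\gamma}\sum_e\frac{x_e}{a_e}\sum_{A\in\mathcal P_e}|F(A)-G(A)|. \tag{2}$$

### 2.2 Population Transformation

We keep the pair $(U,V)$ of [1] and measure its dependence by

$$\Delta=\sum_{k\ne l}\pi_k\pi_l\,W(F_k,F_l).$$

Thus $\Delta=0$ exactly when $U$ and $V$ are independent. Convexity and the relaxed triangle inequality give

$$\sum_k\pi_kW(F_k,F_U)\le\Delta\le2^{\gamma+1}\inf_G\sum_k\pi_kW(F_k,G).$$

Up to constants, $\Delta$ is therefore the numerator of Wiesel's correlation [14] when $\gamma=1$, and the variance about the Wasserstein barycenter when $\gamma=2$.

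To state the rate, let $w_k=\pi_k(1-\pi_k)$ and $I=\{k:n_k\ge2\}$, and define

$$s=\frac p\gamma,\qquad\kappa=\frac t{t-\gamma},\qquad q_1=\max\{4,2\kappa,s\},\qquad q_2=\max\{6,3\kappa,2s\},$$

$$\Psi(q)=\Big\{\sum_{k\in I}\big(w_kn_k^{-2/q}\big)^{q/(q-1)}\Big\}^{(q-1)/q}.$$

The rate is $\rho=\rho_0+\rho_1+\rho_2$, where

$$\rho_0=\sum_{k\notin I}w_k,\qquad\rho_1=\Psi(q_1),\qquad\rho_2=n^{-1/q_2}\,\Psi(q_2).$$

There are two *critical* cases. If at least two of $4,2\kappa,s$ equal $q_1$, set $\ell_1=(\log n)^2$. If $3\kappa=2s=q_2$, set $\ell_2=(\log n)^2$. Otherwise the corresponding factor is $1$. Write

$$\bar\rho=\rho_0+\ell_1\rho_1+\ell_2\rho_2,$$

so that $\bar\rho=\rho$ outside the critical cases. When $t>2\gamma$, the only critical case is $p=4\gamma$.

### 2.3 Sample Method

The test gives each group a weight and a finite set of scales. For $k\in I$, let $z_k(q)=\{w_k/(n_k^2\Psi(q))\}^{q/(q-1)}$. Substitution shows that

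$$\sum_{k\in I}n_k^2z_k(q)=1,\qquad\sum_{k\in I}w_kz_k(q)^{1/q}=\Psi(q),\qquad w_kz^{1/q}\le\Psi(q)\,n_k^2z\ \text{ for }z\ge z_k(q). \tag{3}$$

- **Input**: The observations $u_1,\dots,u_n$ listed group by group, their labels, the parameters $\pi,\gamma,t$, and a number $R$ of permutations.

- **Label Weights**: For each scale, put $d_e=\min\{m_e,na_e\}$, $y_e=a_e^2d_e/m_e^2$ and $v_e=x_ey_e^{-1/4}$. For $k\in I$, put
$$z_k=z_k(q_1)+z_k(q_2)+n^{-2},\quad b_k=n_k\sqrt{z_k},\quad E_k=\{e:y_e\ge z_k\},\quad\Gamma_k=\sum_{e\in E_k}v_e.$$
Let $b_{ke}=b_kv_e/\Gamma_k$ for $e\in E_k$, and $b_{ke}=0$ otherwise.

- **Sample Transformation**: Divide the indices into five folds by their residues modulo 5, and hold out each fold in turn. Let $N_A$ count the held-out observations in $A$, and define
$$h_e(x,x')=\sum_{A\in\mathcal P_e}\omega_{e,A}1\{x,x'\in A\},\qquad\omega_{e,A}=\frac{\sqrt{d_e}}{a_e+d_eN_A/n},\qquad g_k=\sum_eb_{ke}h_e.$$
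Let $n_k'$ be the number of observations left in group $k$. Call the group *retained* if $n_k'\ge2$.

- **Dependence Measure**: On the retained groups, form $\Lambda^e=\Lambda\big((n_k'b_{ke})_k\big)$. Let $\operatorname{Av}_{kl}(h)$ average $h$ over ordered pairs of distinct remaining observations, the first from group $k$ and the second from group $l$. Summing over retained groups, compute
$$T=\sum_e\sum_{k,l}\Lambda^e_{kl}\operatorname{Av}_{kl}(h_e),\qquad S=\sum_k\operatorname{Av}_{kk}(g_k^2).$$
Let $\tau_n$ be the largest of the five values of $T+S$.

- **Permutation Test**: Keep labels and folds fixed, and recompute the statistic after each of $R$ independent uniform permutations of the observations. Set
$$\mathrm{pval}=\frac{1+\#\{r:\tau_n^{(r)}\ge\tau_n\}}{R+1}.$$

- **Output**: Reject $H_0$ if $\mathrm{pval}\le\alpha$.

We have $n^{-2}\le z_k<1$, so $E_k$ contains $(0,0)$ and has $O(\log^2n)$ elements. Given the held-out fold, $T$ is an unbiased estimate of a sum of measures (1). The term $S$ detects alternatives under which $T$ has unusually large variance.

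Down-weighting heavy cells by held-out counts adapts the flattening method of [9], and $S$ plays the part of the preliminary norm comparison there. Multiscale Wasserstein tests appear in [10, 11]. The new ingredients are the label kernels $\Lambda^e$, which change with the scale, and an analysis that adds them with no loss depending on the design.

### 2.4 Sample Properties

**Theorem 1.** *Let $\alpha,\beta\in(0,1)$ and $R+1\ge1/\alpha$. The test has level $\alpha$ under every null distribution. There is a constant $C=C(p,\gamma,t,\alpha,\beta)$ such that, for every design and all $F_1,\dots,F_K\in\mathcal F$ with $\Delta\ge C\bar\rho$, its power is at least $1-\beta$.*

The next bound applies to all tests, whether or not they use a dependence measure.

**Theorem 2.** *Let $\alpha,\beta>0$ and $\alpha+\beta<1$. There is a constant $c=c(p,\gamma,t,\alpha,\beta)>0$ with the following property. For every design and every test of level $\alpha$ on $\mathcal F$, there are $F_1,\dots,F_K\in\mathcal F$ with $\Delta\ge c\rho$ at which the power is less than $1-\beta$. If $t>2\gamma$, only distributions on the unit ball are needed.*

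Outside the critical cases, $\rho$ is thus the minimax separation up to constants. For $t>2\gamma$, the same rate holds for distributions on the unit ball and for distributions with $t$th moment at most one. In the critical cases a factor of at most $(\log n)^2$ remains, which we do not close. A logarithm is known to be necessary in the related goodness-of-fit problem with $(p,\gamma)=(4,1)$ [11].

**Corollary 1.** *Fix noncritical $(p,\gamma,t)$, a level $\alpha\in(0,1)$ and a sequence of designs. There are level-$\alpha$ tests whose power tends to one uniformly over $\{F_1,\dots,F_K\in\mathcal F:\Delta\ge\varepsilon\}$, for every $\varepsilon>0$, if and only if*

$$\sum_{k:\,n_k=1}w_k\to0\qquad\text{and}\qquad\max_k\frac{w_k}{n_k}\to0. \tag{4}$$

*Under (4), the test of Theorem 1 has this property.*

For the weights $\pi_k=n_k/n$ used in [1], condition (4) holds whenever $n\to\infty$ and the number of singleton groups is $o(n)$. In particular, $K=n/2$ is allowed.

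Universal consistency for fixed $K$ and $\pi$ is a special case, and needs no moments. First apply the injective map $x\mapsto x/(1+\|x\|)$. Any fixed alternative then lies in $\mathcal F$ and has $\Delta>0$, and (4) holds as $\min_kn_k\to\infty$.

The one-hot Dcov and Hsic tests do not satisfy Corollary 1.

**Theorem 3.** *Let $n=4N$ with $N$ even, and let $\pi_k=n_k/n$. Let group 1 have size $2N$ and be uniform on $\{-1,1\}$. Let there be $N$ further groups of size two, half concentrated at $1$ and half at $-1$. Then $\Delta\ge2^\gamma/8$ and (4) holds.*

*Use Dcov with any metric on the data and Euclidean distance on the one-hot labels, or Hsic with any characteristic kernel on the data and a Gaussian kernel on those labels. At level $0.05$, the power of the full permutation test converges to*

$$P\big(\chi_1^2>2\chi^2_{1,0.95}-4\big)\approx0.055.$$

This is compatible with [1], where $K$ is fixed.

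The result closest to Theorems 1 and 2 is that of Lee, Kim and Park [11]. Their non-private two-sample theorem on the cube corresponds to $K=2$, $n_1\asymp n_2$ and bounded support, and that case is due to them. Their paper also treats privacy and general compact spaces, which we do not.

## 3. Examples

We evaluate the rate analytically in four settings, all with $\gamma=1$. The first three take $t>2$.

1. **Equal Groups**: If $n_k=n/K\ge2$ and $\pi_k=1/K$, the minimax separation has order $K^{1/4}n^{-1/2}$ for $p\le3$ and $(K/n^3)^{1/(2p)}$ for $p\ge5$. The second formula is also sharp for $p=4$ when $n/K\ge(\log n)^{16}$, because $\rho_2$ then absorbs $\ell_1\rho_1$.

2. **Two Unequal Groups**: If $n_1\ge n_2\ge2$, $\pi_1=\pi_2=1/2$ and $p\ge5$, the order is $n_2^{-2/p}+(n_1n_2^2)^{-1/(2p)}$. Enlarging the first sample helps until $n_1\asymp n_2^2$.

3. **Proportional Weights**: If $\pi_k=n_k/n$, $2\le n_k\le n/2$ and $p\le3$, the order is $n^{-1}\big(\sum_kn_k^{2/3}\big)^{3/4}$. It is not determined by $K$ and $n$ alone.

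4. **Heavy Tails**: For equal groups as above, with $p=1$ and $1<t<2$, the order is $(\sqrt K/n)^{1-1/t}$.

# APPENDIX

## A. Theorem Proofs

Constants $c,C$ may change from line to line and never depend on the design.

### A.1 Proof of Theorem 1

We bound moments of the original and the permuted statistic, in the spirit of [15]. We use three elementary facts:

$$\sum_{k\in I}b_k^2\le3,\qquad0\le g_k\le n_k,\qquad n_k'\ge\lfloor4n_k/5\rfloor\ge n_k/2\quad(k\in I). \tag{5}$$

The first follows from (3). For the second, $h_e\le\sqrt{m_e}/a_e\le y_e^{-1/2}\le z_k^{-1/2}$ for $e\in E_k$, and $\sum_eb_{ke}=b_k$. The third holds because each group occupies consecutive indices.

**Lemma 1.** *Let $\Phi(z)=\sum_ex_e\min\{1,(z/y_e)^{1/4}\}$. Then $w_k\Phi(z_k)\le C\bar\rho\,b_k^2$ for every $k\in I$.*

*Proof.* We have $x_e=a_e^{1/\kappa}m_e^{-1/s}$ and $y_e=\min\{a_e^2/m_e,\ na_e^3/m_e^2\}$. For $n^{-2}\le z\le1$, $\Phi(z)$ is therefore at most the sum of two series of the form

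$$\sum_{i,j\ge0}X_i^{1/A}Y_j^{1/B}\min\Big\{1,\Big(\frac{z'}{X_iY_j}\Big)^{1/4}\Big\}.$$

Here $(X_i,Y_j,A,B,z')$ is $(a_e^2,m_e^{-1},2\kappa,s,z)$ in the first series and $(a_e^3,m_e^{-2},3\kappa,2s,z/n)$ in the second. Let $q$ be $q_1$ or $q_2$ respectively, and let $M=\max\{A,B\}$. Then $q\ge\max\{4,M\}$.

For an integer $r\ge0$, collect the terms with $2^{-r-1}<X_iY_j\le2^{-r}$. There are at most $C(1+r)$ of them, with boundedly many for each $i$ and for each $j$. The sum of $X_i^{1/A}Y_j^{1/B}$ over these terms is at most $C(1+r)2^{-r/M}$. If $A\ne B$, the factor $1+r$ can be dropped, because the leftover power of $X_i$ or $Y_j$ is summable. It remains to sum over $r$ against $\min\{1,(2^{r+1}z')^{1/4}\}$.

- If $M<q$, bound the minimum by $(2^{r+1}z')^{1/q}$. The sum is at most $Cz'^{1/q}$.
- If $M=q>4$ and $A\ne B$, the terms decay geometrically on both sides of $2^r=1/z'$. The sum is again at most $Cz'^{1/q}$.
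- The remaining cases are the critical ones. Each term with $2^r\le1/z'$ is at most $C(1+r)z'^{1/q}$, and each later term is at most $C(1+r)2^{-r/q}$. Since $z'\ge n^{-3}$, the sum is at most $Cz'^{1/q}(\log n)^2$.

Hence $\Phi(z)\le C\{\ell_1z^{1/q_1}+\ell_2(z/n)^{1/q_2}\}$. Apply the last part of (3) at $z=z_k$. ∎

In the next two lemmas one fold is fixed, sums over groups run over retained groups, and $i,j$ index their remaining observations.

**Lemma 2.** *If $(u_1,\dots,u_n)$ is exchangeable with marginal distribution in $\mathcal F$, then $ES\le C$ and $ET^2\le C$.*

*Proof.* Let the fold have size $r$, so that $r+1>n/5$. Let $X,X'$ be two observations outside it. Since $d_e\le na_e$,

$$\omega_{e,A}^2\le\frac{d_e}{a_e(a_e+d_eN_A/n)}\le\frac n{a_e(1+N_A)}.$$

Condition on $X$, and suppose that it lies in $A\in\mathcal P_e$. The point $X'$ and the $r$ held-out points are exchangeable. For each of these $r+1$ points, divide its indicator of $A$ by the number of them in $A$, with $0/0=0$. The ratios sum to at most one, so

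$$E\Big[\frac{1\{X'\in A\}}{1+N_A}\,\Big|\,X\Big]\le\frac1{r+1}.$$

The shell of scale $e$ has probability at most $2^ta_e$. Thus $Eh_e(X,X')^2\le\sigma^2$, where $\sigma^2=5\cdot2^t$. Minkowski's inequality gives $Eg_k(X,X')^2\le\sigma^2b_k^2$, so $ES\le3\sigma^2$.

Write $T=\sum_eT_e$ with $T_e=\sum_{i\ne j}Q^e_{ij}h_e(u_i,u_j)$. For $i\ne j$ in groups $k,l$,

$$Q^e_{ij}=\frac{\Lambda^e_{kl}}{n_k'n_l'}\quad(k\ne l),\qquad Q^e_{ij}=\frac{\Lambda^e_{kk}}{n_k'(n_k'-1)}\quad(k=l),$$

and $Q^e_{ii}=0$. These matrices are symmetric with zero row sums. Their entries are nonnegative within groups and nonpositive between groups, so the Frobenius products $\langle Q^e,Q^{e'}\rangle$ are nonnegative.

Expand $ET_eT_{e'}$ according to whether the two index pairs share two, one or no indices. By the zero row sums, the coefficients in these classes add up to $2$, $-4$ and $2$ times $\langle Q^e,Q^{e'}\rangle$. Within each class the expected kernel product is constant by exchangeability, and it lies in $[0,\sigma^2]$. Therefore

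$$ET^2\le4\sigma^2\Big\|\sum_eQ^e\Big\|_F^2.$$

Define $M^e_{kl}=\Lambda^e_{kl}/\sqrt{n_k'n_l'}$. Then

$$0\preceq M^e\preceq\operatorname{diag}\big((b_{ke})_k\big). \tag{6}$$

The Frobenius norm is monotone on positive semidefinite matrices, and $n_k'/(n_k'-1)\le2$. Hence

$$\Big\|\sum_eQ^e\Big\|_F^2\le2\Big\|\sum_eM^e\Big\|_F^2\le2\sum_kb_k^2\le6.\qquad∎$$

**Lemma 3.** *Under arbitrary $F_1,\dots,F_K$, condition on the held-out fold, and let $\mu$ be the conditional mean of $T$. If $\mu\ge1$, the conditional probability that $T+S\le\mu/2$ is at most $256/\sqrt\mu$.*

*Proof.* All expectations are conditional, so the kernels are fixed. Put $\mu'=ES$. For independent variables and kernels with $\phi_{ij}(x,x')=\phi_{ji}(x',x)$, the Hoeffding decomposition gives

$$\operatorname{Var}\sum_{i\ne j}\phi_{ij}(u_i,u_j)\le2\sum_{i\ne j}E\phi_{ij}^2+4\sum_iE\Big(\sum_{j\ne i}E[\phi_{ij}\mid u_i]\Big)^2. \tag{7}$$

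On $\bigoplus_kL^2(F_k)$, let $\mathcal L$ be the integral operator whose $(k,l)$ block has kernel $L_{kl}=\sum_eM^e_{kl}h_e$. Let $\mathcal G$ be block diagonal with kernels $g_k$. For $f=(f_k)$, let $f_A$ be the vector $(\int_Af_k\,dF_k)_k$. Then

$$\langle f,\mathcal Lf\rangle=\sum_e\sum_{A\in\mathcal P_e}\omega_{e,A}\,f_A^TM^ef_A.$$

By (6), $0\preceq\mathcal L\preceq\mathcal G$. Consequently $\|\mathcal L\|_{HS}^2\le\|\mathcal G\|_{HS}^2=\mu'$.

For $T$, the kernel $\phi_{ij}$ is $L_{kl}/\sqrt{n_k'n_l'}$ between groups and $L_{kk}/(n_k'-1)$ within a group. So $\sum_{i\ne j}E\phi_{ij}^2\le2\|\mathcal L\|_{HS}^2\le2\mu'$.

Now take $f_k\equiv\sqrt{n_k'}$. Then $\mu=\langle f,\mathcal Lf\rangle$, and for $i$ in group $k$,

$$\sum_{j\ne i}E[\phi_{ij}\mid u_i]=(\mathcal Lf)_k(u_i)/\sqrt{n_k'}.$$

The last sum in (7) therefore equals $\|\mathcal Lf\|^2\le\|\mathcal L\|\langle f,\mathcal Lf\rangle\le\mu\sqrt{\mu'}$. We obtain

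$$\operatorname{Var}T\le4\mu'+4\mu\sqrt{\mu'}.$$

The summands of $S$ are independent. Let $\mu_k'$ be the mean of the $k$th, and let $\mathcal K$ be the operator on $L^2(F_k)$ with the positive semidefinite kernel $g_k^2$. By (5), $\|\mathcal K\|_{HS}^2\le n_k^2\mu_k'$. Hence $\|\mathcal K1\|^2\le\|\mathcal K\|\langle1,\mathcal K1\rangle\le n_k\mu_k'^{3/2}$. By (7) and (5),

$$\operatorname{Var}S\le\sum_k\Big\{\frac{2n_k^2\mu_k'}{n_k'(n_k'-1)}+\frac{4n_k\mu_k'^{3/2}}{n_k'}\Big\}\le16\mu'+8\mu'^{3/2}.$$

For $\mu\ge1$, these bounds give $\operatorname{Var}(T+S)\le64(\mu+\mu')^{3/2}$. The mean of $T+S$ is $\mu+\mu'$, and Chebyshev's inequality completes the proof. ∎

**Lemma 4.** *Let $F_1,\dots,F_K\in\mathcal F$. There are a nonrandom choice of fold and a function $Z\ge0$ of that fold such that, with $\mu$ as in Lemma 3,*

$$\Delta\le C\big(\bar\rho+\sqrt{\mu Z}\big),\qquad EZ\le C\bar\rho^2.$$

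*Proof.* Since $t>\gamma$, $W$ is bounded on $\mathcal F\times\mathcal F$. Pairs involving a singleton group thus contribute at most $C\rho_0$ to $\Delta$.

A group of size at least three is always retained, and a group of size two is dropped for two of the five folds. Any two groups in $I$ are therefore retained together for some fold. So we can choose a fold for which

$$\Delta\le C\rho_0+5\sum_{k\ne l\text{ retained}}\pi_k\pi_lW(F_k,F_l).$$

From now on, sums run over retained groups. Let $G_e$ be the mixture of the $F_k$ with weights proportional to $n_k'b_{ke}$. For $e\in E_k$, put $\epsilon_{ke}=\sum_{A\in\mathcal P_e}|F_k(A)-G_e(A)|$.

Apply (2) to $F_k$ and $F_l$. A scale outside $E_k\cap E_l$ contributes at most $Cx_e$, and $\sum_{e\notin E_k}x_e\le\Phi(z_k)$. At a scale in $E_k\cap E_l$, use the triangle inequality through $G_e$. Since $\sum_{l\ne k}\pi_k\pi_l\le w_k$,

$$\Delta\le C\rho_0+C\sum_kw_k\Phi(z_k)+C\sum_k\sum_{e\in E_k}w_k\frac{x_e}{a_e}\epsilon_{ke}. \tag{8}$$

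The middle term is at most $C\bar\rho$ by Lemma 1 and (5).

Put $D_e=\sum_{A\in\mathcal P_e}1/\omega_{e,A}$. Cauchy–Schwarz and (1) give

$$\epsilon_{ke}^2\le D_e\|F_k-G_e\|_{h_e}^2,\qquad\mu=\sum_k\sum_{e\in E_k}n_k'b_{ke}\|F_k-G_e\|_{h_e}^2.$$

By Cauchy–Schwarz again, the double sum in (8) is at most $\sqrt{\mu Z}$, where

$$Z=\sum_k\sum_{e\in E_k}\frac{w_k^2x_e^2D_e}{a_e^2\,n_k'b_{ke}}.$$

The expected number of held-out points in the shell of scale $e$ is at most $2^tna_e$. Hence

$$ED_e\le\frac{m_ea_e+2^td_ea_e}{\sqrt{d_e}}\le(1+2^t)\frac{a_e^2}{\sqrt{y_e}}.$$

Also, $\sum_{e\in E_k}v_e^2/b_{ke}=\Gamma_k^2/b_k$ and $\Gamma_k\le z_k^{-1/4}\Phi(z_k)$. By (5) and Lemma 1,

$$EZ\le C\sum_k\frac{w_k^2\Gamma_k^2}{n_kb_k}\le C\sum_k\frac{w_k^2\Phi(z_k)^2}{b_k^2}\le C\bar\rho^2\sum_kb_k^2\le C\bar\rho^2.\qquad∎$$

*Proof of Theorem 1.* Under $H_0$, the original statistic and the $R$ permuted statistics are exchangeable. This gives the level.

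For the power, fix $L\ge1$ and take the fold of Lemma 4. By Markov's inequality, $Z\le C\bar\rho^2/\beta$ with probability at least $1-\beta/3$. On this event $\mu\ge L$, provided that $\Delta/\bar\rho$ exceeds a constant depending only on $L,\beta,p,\gamma,t$. Lemma 3 then gives

$$P(\tau_n\le L/2)\le\beta/3+256/\sqrt L.$$

A uniformly permuted sample is exchangeable, with marginal $\sum_k(n_k/n)F_k\in\mathcal F$. Lemma 2, applied to the five folds, gives $P(\tau_n^{(r)}\ge L/2)\le C/L$.

If $\tau_n>L/2$ and the test does not reject, then at least $\lfloor\alpha(R+1)\rfloor\ge\alpha(R+1)/2$ permuted statistics are at least $L/2$. By Markov's inequality, this has probability at most $2C/(\alpha L)$. For large $L$, the total error is at most $\beta$. ∎

### A.2 Proof of Theorem 2

Put $\eta=(1-\alpha-\beta)/4$. Call a nonnegative vector $(\delta_k)$ *hidden* if there are a prior on null configurations in $\mathcal F^K$ and a second prior on $\mathcal F^K$ such that:

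- **(a)** the two induced laws of the data are within $\eta$ in total variation;
- **(b)** under the second prior, $P\{W(F_k,F_l)<c\delta_k\}\le\eta$ for all $k\ne l$.

Given (b), apply Markov's inequality to $\sum_{k\ne l}\pi_k\pi_l\delta_k1\{W(F_k,F_l)<c\delta_k\}$. It shows that $\Delta\ge(c/2)\sum_kw_k\delta_k$ with probability at least $1-2\eta$. A test with power at least $1-\beta$ at all such alternatives has average power at least $1-\beta-2\eta>\alpha+\eta$. By (a), it cannot have level $\alpha$.

It therefore suffices to find, for each of $\rho_0,\rho_1,\rho_2$, a hidden vector with $\sum_kw_k\delta_k$ at least that large. Below, $\theta\in(0,1)$ is a small constant. We write $\nu$ for the uniform distribution on the unit ball, so that any ball of radius $r$ has $\nu$-measure at most $r^p$.

**Step 1: $\rho_1$ when $q_1=4$ or $q_1=2\kappa$.** We use the second moment method [16]. Fix a unit vector $\zeta$ and let $c_0=(1-2^{-t})/2$. Let $Q$ put mass $c_02^{-it}$ at each of $\pm2^i\zeta$, for $i\ge0$. Then $Q\in\mathcal F$, and under the null prior all groups have law $Q$.

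For $k\in I$, set $\delta_k=z_k(q_1)^{1/q_1}$ and choose $(i_k,\epsilon_k)$ as follows. If $q_1=4$, take $i_k=0$ and $\epsilon_k=\delta_k$. Otherwise take $\epsilon_k=1$, and let $i_k$ be the least $i$ with $2^{-2it}\le z_k(q_1)$. In both cases,

$$2^{-2i_kt}\epsilon_k^4\le z_k(q_1),\qquad2^{i_k(\gamma-t)}\epsilon_k\ge c\delta_k.$$

Obtain $F_k$ from $Q$ by multiplying the masses at $\pm2^{i_k}\zeta$ by $1\pm\theta\epsilon_k\xi_k$, where the $\xi_k$ are independent and uniform on $[-1,1]$. The law of the norm is unchanged, so $F_k\in\mathcal F$. For $k\notin I$, set $F_k=Q$ and $\delta_k=0$.

With $\xi_k'$ an independent copy of $\xi_k$, the chi-square divergence between the data laws satisfies

$$1+\chi^2=\prod_{k\in I}E\big(1+2c_02^{-i_kt}\theta^2\epsilon_k^2\xi_k\xi_k'\big)^{n_k}\le\exp\Big\{\frac{\theta^4}2\sum_{k\in I}n_k^2z_k(q_1)\Big\}=\exp(\theta^4/2).$$

Here we used $1+x\le\exp(x)$ and Hoeffding's lemma. This proves (a) for small $\theta$.

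Given $F_l$, the masses of $F_k$ and $F_l$ at $2^{i_k}\zeta$ differ by at least $\eta\theta c_02^{-i_kt}\epsilon_k$ with probability at least $1-\eta$. Every other atom is at distance at least $2^{i_k-1}$ from this point. This proves (b), and $\sum_kw_k\delta_k=\rho_1$ by (3).

If $t>2\gamma$, then $2\kappa<4$, so only the case $q_1=4$ arises in this step. The same argument then works with $Q$ uniform on $\{\pm\zeta\}$ and $c_0=1/2$. The remaining constructions are all supported on the unit ball.

**Step 2: $\rho_0$, and $\rho_1$ when $q_1=s$.** This is a birthday argument. Set $\delta_k=1$ for $k\notin I$ and $\delta_k=z_k(q_1)^{1/s}$ for $k\in I$. Independently for each $k$, let $F_k$ be the empirical measure of $m_k=\lceil\delta_k^{-s}/\theta\rceil$ i.i.d. points from $\nu$. Under the null prior all groups have law $\nu$.

Conditional on no atom being drawn twice, the data are i.i.d. from $\nu$. The total variation distance is therefore at most $\sum_kn_k(n_k-1)/(2m_k)\le\theta/2$, which gives (a).

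Let $O_k$ be the union of the balls of radius $r_k=\{\eta/(2m_k)\}^{1/p}$ around the atoms of $F_k$. For $l\ne k$, $EF_l(O_k)\le\eta/2$, so $F_l(O_k)\le1/2$ with probability at least $1-\eta$. On this event $W(F_k,F_l)\ge r_k^\gamma/2\ge c\delta_k$, which gives (b).

Finally, $\sum_kw_k\delta_k\ge\rho_0$, and this sum equals $\rho_0+\rho_1$ when $q_1=s$.

**Step 3: $\rho_2$ when $q_2=2s$.** We conceal repeated draws among heavy atoms shared by all groups. This device comes from two-sample lower bounds on finite alphabets [17, 18]. For $k\in I$, put $\delta_k=\{z_k(q_2)/n\}^{1/q_2}$ and $m_k=\delta_k^{-s}/\theta$. For other $k$, put $\delta_k=0$. By (3),

$$\sum_kw_k\delta_k=\rho_2,\qquad\sum_{k\in I}\frac{nn_k^2}{m_k^2}=\theta^2,\qquad m_k\ge1/\theta. \tag{9}$$

*A Poisson experiment.* Let $J\ge2$ be a large constant. Take independent Poisson processes $\Pi_0$ and $\Pi_k$, $k\in I$, with intensities $Jn\nu$ and $m_k\nu$. Let $H$ put mass $1/(Jn)$ at each point of $\Pi_0$.

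Under the null, set $L_k=\nu$ for $k=0,\dots,K$. Under the alternative, change $L_k$ for $k\in I$ to the measure with mass $1/m_k$ at each point of $\Pi_k$. Set $n_0=n$. Given these measures, observe independent Poisson samples with intensities $Jn_k(H+L_k)$, for $k=0,\dots,K$.

Mark each observed location by its vector of counts in the $K+1$ samples. By the marking theorem, the marked locations form a Poisson process under either hypothesis. Its intensity is $\nu$ times a measure on marks. The two mark measures differ only at marks of the form "$r$ times in sample $k$ and in no other sample", with $k\in I$ and $r\ge1$. Call their masses there $\lambda^0_{kr}$ and $\lambda^1_{kr}$. Since $\sum_{k=0}^Kn_k/n=2$,

$$\lambda^0_{kr}=Jn\exp(-2)\frac{(n_k/n)^r}{r!}+Jn_k1\{r=1\},$$

$$\lambda^1_{kr}-\lambda^0_{kr}=m_k\exp(-Jn_k/m_k)\frac{(Jn_k/m_k)^r}{r!}-Jn_k1\{r=1\}.$$

The chi-square divergence between these Poisson processes satisfies

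$$\log(1+\chi^2)=\sum_{k,r}\frac{(\lambda^1_{kr}-\lambda^0_{kr})^2}{\lambda^0_{kr}}.$$

The term with $r=1$ is at most $J^3n_k^3/m_k^2$. A term with $r\ge2$ is at most

$$\exp(2)\,\frac{J^{2r-1}}{r!}\,\frac{nn_k^2}{m_k^2}\Big(\frac{nn_k}{m_k^2}\Big)^{r-2}.$$

By (9), the last factor is at most one, and

$$\log(1+\chi^2)\le\{J^3+\exp(2+J^2)\}\,\theta^2. \tag{10}$$

*Return to fixed sample sizes.* Let $F_k$ be the normalization of $H+L_k$ if sample $k$ has at least $n_k$ points, and the normalization of $H+\nu$ otherwise. This defines both priors. Under the null, all $F_k$ coincide.

Order each Poisson sample at random. For group $k$, output the first $n_k$ points of sample $k$ if there are enough. Otherwise output $n_k$ unused points of sample 0, or arbitrary points if that sample runs out.

By Chebyshev's inequality, sample 0 has at least $n$ points except with probability at most $4/J$. On that event, given the measures and all sample sizes, the output consists of independent i.i.d. samples from the $F_k$. The output rule is the same under both hypotheses. So the total variation distance in (a) is at most $\sqrt{\chi^2}+8/J$. By (10), choosing $J$ large and then $\theta$ small gives (a).

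*Separation.* Fix $k\in I$ and another group $l$. The total masses of $H,L_k,L_l$ have mean one and variances at most $1/J,\theta,\theta$. By Chebyshev's inequality, except with probability at most $8/J+8\theta$, all three masses lie in $[1/2,2]$ and sample $k$ has at least $n_k$ points. We may assume that $8/J+8\theta\le\eta/2$. On this event,

$$F_k(\Pi_k)\ge1/8,\qquad F_l\le H+L_l+\nu.$$

Let $O_k$ be the union of the balls of radius $r_k=\{\eta/(96m_k)\}^{1/p}$ around the points of $\Pi_k$. The measure $H+L_l+\nu$ is independent of $\Pi_k$ and has mean $3\nu$. Its mass on $O_k$ therefore exceeds $1/16$ with probability at most $48m_kr_k^p=\eta/2$.

Outside these two exceptional events, every coupling of $F_k$ and $F_l$ moves mass at least $1/16$ over distance at least $r_k$. So $W(F_k,F_l)\ge r_k^\gamma/16\ge c\delta_k$, which proves (b).

**Step 4: $\rho_2$ when $q_2\ne2s$.** Here $q_2=\max\{6,3\kappa\}\le3q_1/2$. Put $z_k'=z_k(q_2)+n^{-2}\le1$, so that $z_k(q_2)/n\le z_k'^{3/2}$. By (3) and Hölder's inequality,

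$$\rho_2=\sum_{k\in I}w_k\{z_k(q_2)/n\}^{1/q_2}\le\sum_{k\in I}w_kz_k'^{1/q_1}\le\Psi(q_1)\Big(\sum_{k\in I}n_k^2z_k'\Big)^{1/q_1}\le2\rho_1.$$

This case therefore follows from Steps 1 and 2. ∎

### A.3 Proof of Corollary 1

Since $\sum_kw_k\le1$,

$$\Psi(q)^{q/(q-1)}=\sum_{k\in I}w_k\Big(\frac{w_k}{n_k^2}\Big)^{1/(q-1)}\le\Big(\max_k\frac{w_k}{n_k}\Big)^{1/(q-1)}.$$

So (4) implies $\rho\to0$. Conversely, $\rho\ge\rho_0$ and $\rho\ge w_k/n_k$ for every $k$, so $\rho\to0$ implies (4).

If $\rho\to0$, Theorem 1 applies eventually for every fixed $\varepsilon$ and $\beta$, and the test depends on neither. If $\rho$ stays above a positive constant along a subsequence, Theorem 2 with $\beta=(1-\alpha)/2$ rules out uniform consistency. ∎

### A.4 Proof of Theorem 3

The groups concentrated at $1$ have total weight $1/4$, as do those concentrated at $-1$. Hence $\Delta\ge2^\gamma/8$. There are no singletons and $w_k/n_k\le1/n$, so (4) holds.

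A symmetric function on $\{-1,1\}^2$ has the form $c_0+c_1(x+x')+c_2xx'$, and double centering removes the first two terms. The label matrix is a constant plus $c_3$ times the indicator of equal labels. The numbers $c_2,c_3$ are both negative for Dcov and both positive for Hsic. With $\bar u$ the pooled mean, either statistic is thus a positive multiple of

$$Y=\sum_k\Big\{\sum_{i\in\text{group }k}(u_i-\bar u)\Big\}^2.$$

Let $X$ be the sum of group 1, so that $\bar u=X/(4N)$. On the observed data, $Y=X^2/4+4N+4N\bar u^2$. By the central limit theorem, $Y/N$ converges in law to $\chi_1^2/2+4$.

Now condition on a sequence of data sets with $\bar u\to0$, and permute. By the hypergeometric central limit theorem, the centered sum of group 1, divided by $\sqrt N$, converges to a standard normal variable.

The other groups contribute $2N+2P+O(N|\bar u|)$, where $P$ is the sum of their $N$ within-group products. A product of four entries sampled without replacement has mean $\bar u^4+O(1/N)$, so $EP^2=o(N^2)$. The permutation law of $Y/N$ therefore converges to that of $\chi_1^2+2$.

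Since $\bar u\to0$ in probability, the permutation critical value of $Y/N$ converges in probability to $\chi^2_{1,0.95}+2$. The limiting power is $P(\chi_1^2/2+4>\chi^2_{1,0.95}+2)$, as claimed. ∎
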